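# On the Polynomial-time Convergence of Gradient Descent on Multi-layer Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with a single constant step size on a loss $f(W_1W_2\cdots W_L)$, where the product is a vector in $\mathbb R^n$. We show that an imbalanced initialization, chosen without knowledge of $f$, makes this a polynomial-time algorithm for convex optimization. For every smooth convex $f$, it finds an $\epsilon$-minimizer in $O(n^2\log^2(n/\epsilon))$ steps, on a network whose depth, width and bit length are polynomial in $n$ and $\log(1/\epsilon)$. For strongly convex $f$, the number of steps is polylogarithmic in the condition number $\kappa$. Without the factorization, every predetermined choice of step sizes and momentum needs about $\sqrt\kappa$ steps. These results follow from a simulation theorem: the initialization of a linear network can encode any first-order method given by arithmetic circuits, with polynomial overhead. The main difficulty is to build a clock and a memory from weights whose updates are all proportional to an unknown gradient.

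## 1. Introduction

Writing a linear model as a product of matrices leaves its expressive power unchanged but alters the way it is trained. Whether this can make training substantially faster has been a basic question about depth since the work of Arora et al. (2018).

The *rate-based* analyses describe the factorization as a weight-dependent preconditioner $\mathcal T$ acting on $\nabla f$. Gradient flow conserves the *imbalance matrices* $D_l=W_l^TW_l-W_{l+1}W_{l+1}^T$ (Arora et al., 2018; Du et al., 2018), and Min et al. (2023) use them to bound $\lambda_{\min}(\mathcal T)$ from below. For *unimodal* weights, whose imbalances change sign once, their bound can grow factorially with depth, and Al Mamun et al. (2026) prove that it is optimal. Min et al. caution that a fast flow does not imply fast gradient descent, and they suggest that imbalance might help in designing accelerated methods. The discrete analyses take steps of order at most $1/\lambda_{\max}(\mathcal T)$, so their iteration bounds are at least linear in $\kappa$ (Du & Hu, 2019; Xu et al., 2023).

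The *acceleration* results concern particular losses. Arora et al. (2018) exhibit a speed-up for $\ell_p$ regression with $p>2$, and Watanabe et al. (2026) show that depth improves the time exponent of gradient flow on certain power-law regression tasks. For general convex losses, the benchmarks come from methods without a factorization. Step size schedules reduce the dependence on $\kappa$ to about $\kappa^{0.786}$, which is sharp (Altschuler & Parrilo, 2025; Jeong & Hong, 2026). Momentum gives $\sqrt\kappa$ (Nesterov, 1983), and this is essentially optimal in every dimension for linear iterations with predetermined coefficients (Arjevani & Shamir, 2016). Logarithmic dependence is achieved by adaptive algorithms such as the ellipsoid method (Shor, 1977; Khachiyan, 1979; Nemirovski & Yudin, 1983).

**Our contribution**: We show that the initialization of a linear network can supply this adaptivity. All layers are fully connected and are trained simultaneously with the same constant step size. More specifically:

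- Gradient descent on a linear network can simulate any first-order method given by arithmetic circuits, with polynomial overhead. With no limit on size, it simulates any continuous first-order method at eight steps per gradient query.
- On a network of polynomial size, it finds an $\epsilon$-minimizer of every smooth convex loss in $O(n^2\log^2(n/\epsilon))$ steps. In particular, it decides linear feasibility in polynomial time.
- For strongly convex losses, a randomized initialization gives, with high probability, iterates that are $\epsilon$-close to the minimizer after $O(n^2\log^2(n\kappa/\epsilon))$ steps, stay that close, and converge.

**Notations**: We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_i$ for the standard basis vectors. A *network* consists of initial weight matrices and a step size, all rational. Its *size* is the number of bits needed to write them down.

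## 2. Overview of the Analysis

We minimize $f:\mathbb R^n\to\mathbb R$ under some of the following conditions.

**Assumption 1.**

***A1***: *$\nabla f$ is $1$-Lipschitz.*

***A2***: *$f$ is convex and attains its minimum $f^*$ at a point $W^*$ with $\|W^*\|\le1$.*

***A3***: *$f$ is $1/\kappa$-strongly convex.*

Other smoothness constants and radii reduce to these by rescaling. Let $W=W_1\cdots W_L\in\mathbb R^{n\times1}$ and $\mathcal L=f(W)$. Gradient descent is

$$W_l(t+1)=W_l(t)-\eta\,\frac{\partial\mathcal L}{\partial W_l}(t),\qquad l=1,\dots,L.\tag{1}$$

### 2.1. Convergence via Simulation

We make $W(t)$ follow the queries of another algorithm.

**Definition 1.** *A **program** with $R$ rounds consists of a rational point $x_0$ and polynomial maps $\Phi_0,\dots,\Phi_{R-1}$. Its run on $f$ is*

$$g_r=-\nabla f(x_r),\qquad(p_r,v_{r+1})=\Phi_r(v_r,g_r),\qquad x_{r+1}=x_r+p_r,$$

*where $v_r$ is a memory vector, and $v_0,v_R$ are empty. Each $\Phi_r$ is given by a circuit with at most $d$ layers. A gate is a polynomial with rational coefficients in the inputs and earlier layers, written out as a sum of products. The total bit length of the program is $S$.*

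*The run is **$B$-regular up to** $R'\le R$ if, for every $r<R'$, we have $\|g_r\|_\infty\ge2^{-B}$ and all inputs and gates of $\Phi_r$ are at most $2^B$ in absolute value.*

**Key challenge**: Abbe & Sandon (2020) and Abbe et al. (2021) encode learning algorithms in the initialization of a nonlinear network, and we borrow this point of view. They use the nonlinearity to perform logic and to protect stored weights from further updates. A linear network offers neither. In addition, every update in (1) is proportional to a gradient whose magnitude is unknown over an exponentially large range, and a constant step size gives no signal that one stage has ended and the next should begin.

## 3. Lessons from Three-layer Linear Models

In a strongly unimodal three-layer network, the outer layers barely move, and they determine how the middle layer learns. Concatenating such triples allows us to prescribe both the connections and the learning rates.

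**Definition 2.** *A **graph model** is a directed acyclic graph with a source and $n$ output nodes. Each edge has a weight $w_e$, initially rational, and a **rate** $\lambda_e\ge0$ that is the square of a rational. The source has value $1$, and every other node is the weighted sum of its predecessors. With $F(w)\in\mathbb R^n$ denoting the output, the model is trained by*

$$w_e\leftarrow w_e-\lambda_e\,\partial f(F(w))/\partial w_e.$$

In the *normalized coordinates* defined by $w_e=w_e(0)+\sqrt{\lambda_e}\,\vartheta_e$, this is gradient descent with unit step from $\vartheta=0$.

**Lemma 1.** *Given a graph model and an integer $P$, one can compute a network, in time polynomial in $P$ and the bit length of the model, with the following property. In suitable affine coordinates $(\vartheta,\vartheta')$ on its weights, (1) is gradient descent with unit step from the origin, and $W-F(\vartheta)$ and its Jacobian have norm at most $2^{-P}$ on the ball of radius $2^P$.*

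*Proof.* We use the standard matrix form of a branching program (Nisan, 1991). Order the edges so that those entering a node precede those leaving it. The matrices $I+w_e\,e_{\rm head}e_{\rm tail}^T$, applied in this order to $e_{\rm source}$, compute all node values. Including the source vector and the projection onto the outputs as factors, we get

$$F=\prod_l\,(C_l+X_l\Theta_lY_l).$$

Here $C_l$ is the initial factor. For an edge, $X_l=\sqrt{\lambda_e}\,e_{\rm head}e_{\rm head}^T$ and $Y_l=e_{\rm tail}e_{\rm tail}^T$, so only one entry of $\Theta_l$ matters, and it is $\vartheta_e$. For the two end factors, $X_l=0$ and $Y_l=0$.

Let $\zeta$ be large, and put $\tilde X=X+I/\zeta$ and $\tilde Y=Y+I/\zeta$. Replace each factor by the three layers

$$\zeta^2\tilde X+\zeta^{-4}U,\qquad\zeta^{-4}\big(\tilde X^{-1}C\tilde Y^{-1}+\Theta\big),\qquad\zeta^2\tilde Y+\zeta^{-4}V,\tag{2}$$

initialized at $U=0$, $\Theta=0$, $V=0$. With $\eta=\zeta^{-8}$, the update (1) has unit step in $(U,\Theta,V)$. The product of the three layers is

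$$(I+\zeta^{-6}U\tilde X^{-1})\,C\,(I+\zeta^{-6}\tilde Y^{-1}V)+(\tilde X+\zeta^{-6}U)\,\Theta\,(\tilde Y+\zeta^{-6}V).$$

Since $\|\tilde X^{-1}\|,\|\tilde Y^{-1}\|\le\zeta$, the difference $W-F$ is a polynomial of degree at most $L$ whose coefficients have absolute sum at most $2^{\rm poly}/\zeta$. It suffices to take $\log_2\zeta$ to be a large enough polynomial. □

**Effect of imbalance**: Each triple in (2) is unimodal, with a positive definite imbalance followed by a negative definite one. Our networks are therefore products of many of the blocks analyzed by Min et al. (2023). The relation between imbalance and layerwise learning rates also appears in Kunin et al. (2024).

**Effect of balance**: Consider $M$ edges in series, all of weight $1$. If one step takes every weight into $[-\frac12,\frac12]$, their product and all its partial derivatives drop to at most $2^{1-M}$. Such flat regions are known to slow down deep networks (Shamir, 2019). We use them to switch off parts of the model that have finished their work.

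## 4. Convergence Results for Deep Linear Models

### 4.1. Simulation of First-order Methods

**Theorem 1.** *Given a program and integers $B,J\ge1$, let $\tau=d+J+6$. There is an integer $P=\mathrm{poly}(S,B,J,2^{B/J})$ and a network, computable in time $\mathrm{poly}(P)$, such that the following holds for every $f$ satisfying **A1** whose run is $B$-regular up to $R'$.*

1. *For $0\le t\le R'\tau$, all weights are at most $2^P$ in absolute value, and*
$$\|W(t)-x_{\lfloor t/\tau\rfloor}\|\le2^{-B}.$$
*This remains true if every weight is perturbed by at most $2^{-P}$ at initialization and after each step.*
2. *Suppose also that $R'=R$, that $f$ satisfies **A3** with $\kappa\le2^B$, and that $\|x_R-W^*\|\le1$. Then, under (1), $\|W(t)-W^*\|$ is nonincreasing for $t\ge R\tau$ and tends to zero.*

*Proof Sketch.* Each round has its own block of edges. They contribute very little to $W$, so the gradient is nearly constant while they compute. Iterated sums of this gradient produce pulses at prescribed times, and a polynomial construction removes the dependence of the pulses on its magnitude. The block then evaluates $\Phi_r$. In its last step, it writes the result into slow edges and collapses two balanced chains. The first collapse switches the block off, and the second switches the next block on. Appendices A and B give the proof. □

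**Corollary 1.** *Consider a method $x_{r+1}=\Psi_r(g_0,\dots,g_r)$, $0\le r<R$, where each $\Psi_r$ is continuous on $(\mathbb R^n\setminus\{0\})^{r+1}$. For every $\delta\in(0,1)$ there is a network such that $\|W(8R')-x_{R'}\|\le\delta$ whenever $f$ satisfies **A1**, $R'\le R$, and $\delta\le\|g_r\|\le1/\delta$ for all $r<R'$.*

*Proof.* Approximate $x_0$ by a rational point. Approximate each $\Psi_r$ by a rational polynomial, uniformly on the compact set where $\delta/2\le\|g_i\|\le2/\delta$ for all $i$. By uniform continuity, **A1** and induction on $r$, sufficiently good approximations change the queries up to $x_{R'}$ by at most $\delta/2$, uniformly in $f$. They form a program with $d=1$ whose memory is the list of past gradients. Apply Theorem 1 with $J=1$ and $B$ large. □

### 4.2. Convex Losses

**Theorem 2.** *Let $n\ge1$ and $0<\epsilon\le1/2$.*

1. *In time $\mathrm{poly}(n,\log(1/\epsilon))$ one can compute a network such that every $f$ satisfying **A1** and **A2** has*
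$$\min_{t\le T}\mathcal L(t)-f^*\le\epsilon,\qquad T=O\big(n^2\log^2(n/\epsilon)\big).\tag{3}$$
2. *Given $\kappa$, in time $\mathrm{poly}(n,\log(\kappa/\epsilon))$ one can sample a network with the following property. For each $f$ satisfying **A1**–**A3**, with probability at least $1-\epsilon$, we have $W(t)\to W^*$ and*
$$\|W(t)-W^*\|\le\epsilon\quad\text{for all }t\ge T=O\big(n^2\log^2(n\kappa/\epsilon)\big).$$
3. *With no restriction on the size of the network, (3) holds with $T=O(n\log(1/\epsilon))$.*

The proof is in Appendix C. We make the following remarks.

**Polynomial time**: By Theorem 1, polynomially many bits of precision suffice for part 1. One runs (1) for $T$ steps, stops early if a weight exceeds $2^P$, and returns the best iterate.

For an integer system $Ax\le b$ of bit length $\ell$, take $f(x)=\frac12\|[Ax-b]_+\|^2$. A feasible system has a solution of norm at most $2^{\mathrm{poly}(\ell)}$, and an infeasible one has $f\ge2^{-\mathrm{poly}(\ell)}$ everywhere (Schrijver, 1986). After rescaling, gradient descent therefore decides feasibility in polynomial time, from an initialization that depends only on $n$ and $\ell$.

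**Comparison with prior work**: Table 1 shows that the dependence on $\kappa$ improves exponentially. Some dependence on $n$ is necessary for this, since first-order methods need order $\sqrt\kappa$ queries in high dimension (Nemirovski & Yudin, 1983).

*Table 1.* Steps needed to reach accuracy $\epsilon$ under **A1**–**A3**.

| Method | Steps |
|---|---|
| Gradient descent on $f$, constant step | $\Theta(\kappa\log\frac1\epsilon)$ |
| Gradient descent on $f$, best dimension-free schedule | $\Theta(\kappa^{0.786\ldots}\log\frac1\epsilon)$ |
| Best linear iteration with predetermined coefficients | $\tilde\Theta(\sqrt\kappa\log\frac1\epsilon)$ |
| Gradient descent on a linear network, constant step (ours) | $O(n^2\log^2\frac{n\kappa}\epsilon)$ |

## 5. Conclusion and Discussion

We have shown that weight imbalance can accelerate constant-step gradient descent exponentially, on all smooth convex losses at once. Corollary 1 also limits what a theory of general initializations can assert: their end-to-end trajectories approximate those of every continuous first-order method.

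The initializations are carefully designed, and the results make no claim about standard random ones. The network depends on the target accuracy, its weights span an exponential range, and the loss need not decrease monotonically. A matrix variable must be treated as a vector. We do not know whether bounded depth suffices, or whether a simple isotropic initialization can give a similar speed-up on general convex losses.

## A. Computing under a Constant Gradient

Put $\rho=16^{\lceil(B+1)/J\rceil}$. In Appendices A and B, sizes described as *polynomial* are polynomial in $S,B,J,\rho$. A number is *moderate* if its absolute value is at most $2^{\rm poly}$.

We first study an idealized round, with a fixed vector $g\in\mathbb R^n$ and times $0\le t<\tau$.

### A.1. Cascades and Pulses

A *cascade* has constant inputs $\sigma=1$, $\sigma'=1$ and the entries of a vector $v$. It also has an ordered list of *units*. Unit $s$ has a weight $\theta_s$, a scalar *line* $a_s$ and a *probe* $b_s\in\mathbb R^n$, and evolves by

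$$\theta_s(0)=0,\qquad\theta_s(t+1)=\theta_s(t)+a_s(t)\,b_s(t)^Tg.\tag{A.1}$$

Each unit is declared *left* or *right*, and the following rules apply.

- A line is a linear combination of the inputs and the outputs $\theta_sa_s$ of earlier right units.
- The probe of a left unit is some $e_i$.
- The probe of a right unit is some $e_i$, or a linear combination of the vectors $\theta_sb_s$ of earlier left units.

All coefficients are rational and independent of $g$ and $v$.

Write $\Sigma c(t)=\sum_{t'<t}c(t')$. Given lines $a,a'$ and a probe $b$, take two right units with probe $b$ and lines $a+a'$ and $a-a'$. We call this pair a *gadget*. Half the difference of their outputs is the line

$$\langle a,a'\rangle_b=a\,\Sigma(a'\,b^Tg)+a'\,\Sigma(a\,b^Tg).\tag{A.2}$$

Call a polynomial $q(g)$ *admissible* if each of its monomials is divisible by $g_i^{\tau+2}$ for some $i$.

**Lemma A.1.** *Let $q$ be admissible and $2\le l<\tau$. There is a probe $b$ with $b(t)^Tg=q(g)$ for $t=l$ and $b(t)^Tg=0$ for every other $t<\tau$. Its construction has bit length polynomial in $\tau$ and the written length of $q$.*

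*Proof.* For a monomial $\mu$, say that a sequence has *type* $(\mu,k)$ if it equals $\mu(g)\phi(t)$, where $\phi$ is an integer sequence independent of $g$, zero for $t<k$ and positive for $t\ge k$. The input $\sigma$ has type $(1,0)$. From (A.1) and (A.2) we obtain four operations.

(i) If $a$ has type $(\mu,0)$ or $(\mu,1)$, then $\langle a,\sigma\rangle_{e_i}$ has type $(\mu g_i,1)$.

(ii) If $a,a'$ have types $(\mu,1),(\mu',1)$, then $\langle a,a'\rangle_{e_i}$ has type $(\mu\mu'g_i,2)$.

(iii) A left unit with probe $e_i$ and a line of type $(\mu,k)$ provides a probe $b=\theta e_i$ such that $b^Tg$ has type $(\mu g_i^2,k+1)$.

(iv) If $b^Tg$ has type $(\mu,k)$, then the line $\frac12\langle\sigma,\sigma\rangle_b$ has type $(\mu,k+1)$.

Let $\mu$ be a monomial of $q$, divisible by $g_i^{\tau+2}$. Let $l\le l'<\tau$ and $k=\lfloor l'/2\rfloor$. The monomial $\mu/g_i^{2k}$ has degree at least three, and $l'-2k+1\in\{1,2\}$. Hence (i) and (ii) give a line of type $(\mu/g_i^{2k},\,l'-2k+1)$. Applying (iii) $k$ times, alternating with (iv), gives a probe for which $b^Tg$ has type $(\mu,l')$. We use separate units for each pair $(\mu,l')$.

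The sequences $\phi$ for $l'=l,\dots,\tau-1$ form a triangular system with positive diagonal, so a rational combination of them is the indicator of $t=l$. Summing over $\mu$ gives $b$. All the integers involved have polynomial bit length, and therefore so do the coefficients. □

A *value of time $l$* is an expression $y=\sum_ja_jq_j(g)$, where the $q_j$ are admissible and the lines $a_j$ are constant from time $l$ on. A *pulse gadget of time $l$* is a gadget whose probe comes from Lemma A.1 with that $l$. Every pulse gadget receives its own copy of the construction in that lemma.

**Lemma A.2.** *Let $a$ be a line that is constant from time $l$ on, and let $y_1,\dots,y_k$, $k\ge1$, be values of time $l$. A linear combination of outputs of pulse gadgets of time $l$ vanishes up to time $l$ and equals $ay_1\cdots y_k$ afterwards.*

*Proof.* Let $y=\sum_ja_jq_j(g)$, and let $b_j$ be the probe for $q_j$. By (A.2), for any line $c$, the line $\sum_j\langle c,a_j\rangle_{b_j}$ vanishes for $t\le l$ and equals $(c(t)+c(l))\,y$ for $t>l$. For the first factor, take $c=a$ and divide by two. For each later factor, take $c$ to be the preceding product, which has $c(l)=0$. □

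We can thus multiply a line by a polynomial in the values of one time, then by a polynomial in the values of a later time, and so on. A multiplication costs one gadget per term of the value, since the lines $a_j$ are reused. We always multiply in order of time. Hence the output of a pulse gadget feeds only pulse gadgets of the same or a later time.

### A.2. Removing the Scale of the Gradient

Values vanish to high order at $g=0$. We now construct one that is close to $1$ over an exponentially large range of $g$. For an integer $K$, let

$$Q(u)=\sum_{k\ge3K/(4\rho^2)}\binom Kk\Big(\frac u{\rho^2}\Big)^k\Big(1-\frac u{\rho^2}\Big)^{K-k},$$

$$Q_{ij}=\frac1n\,Q\big(\rho^j4^{-B-1}g_i^2\big),\qquad q_j=\sum_{i=1}^nQ_{ij}.$$

Set $\Pi_{-2}=\Pi_{-1}=1$. For $0\le j\le J$, define

$$y_j=\Pi_{j-2}\,q_j,\qquad\Pi_j=\Pi_{j-1}(1-y_j)^{K^2},\qquad c_j=\Pi_{j-1}\Pi_{j-2}\,\frac{1-(1-y_j)^{K^2}}{y_j}.$$

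The last fraction is a polynomial in $y_j$. Telescoping gives

$$\chi:=\sum_{j=0}^Jc_jq_j=1-\Pi_J.\tag{A.3}$$

**Lemma A.3.** *If $K$ exceeds a fixed polynomial in $n,\tau,\rho$, then every $Q_{ij}/g_i^2$ is admissible. Moreover, $|y_j|\le1$ for all $j$ and $|1-\chi|\le2^{-K}$ whenever $2^{-B-1}\le\|g\|_\infty\le2^{B+1}$.*

*Proof.* Admissibility holds once $3K/(2\rho^2)\ge\tau+4$. Put

$$\delta_1=e^{-K/(8\rho^4)},\qquad\delta_2=e^{-K^2/(4n)},\qquad\bar Q=(2\rho^J)^K.$$

For $K$ beyond a polynomial threshold,

$$JK^2\delta_1\le\tfrac12,\qquad4JK^2\bar Q\delta_2\le1.$$

On $[0,\rho^2]$, $Q$ is a binomial tail probability, so it takes values in $[0,1]$. Hoeffding's inequality gives $Q\le\delta_1$ on $[0,\frac12]$ and $Q\ge1-\delta_1\ge\frac12$ on $[1,\rho^2]$. The binomial theorem gives $|Q|\le\bar Q$ on $[0,\rho^J]$.

Let $u=4^{-B-1}\|g\|_\infty^2\in[\rho^{-J},1]$, and let $j_0\le J$ be the least index with $\rho^{j_0}u\ge1$. For $j\le j_0+1$ we have $\rho^ju\le\rho^2$, so $q_j,y_j,\Pi_j\in[0,1]$. For $j\le j_0-2$ we have $y_j\le\delta_1$, so $\Pi_{j_0-2}\ge1-JK^2\delta_1\ge\frac12$. Thus $y_{j_0}\ge1/(4n)$, which gives $\Pi_j\le\delta_2$ for $j\in\{j_0,j_0+1\}$.

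We claim that $|\Pi_j|\le2\delta_2$ for all larger $j$. If this holds for the earlier indices, then $|y_k|\le2\bar Q\delta_2\le1$ for $j_0+2\le k\le j$. Therefore

$$|\Pi_j|\le\delta_2\exp(2JK^2\bar Q\delta_2)\le2\delta_2.$$

Finally, $2\delta_2\le1/\bar Q\le2^{-K}$. □

### A.3. The Cascade of One Round

Realize $y_j$ as a value of time $j+2$. Each of $\Pi_j$ and $c_j$ is a product of univariate polynomials in $y_0,\dots,y_j$. Lemma A.2 therefore gives lines for them starting from $\sigma$, and lines for $v_kc_j$ starting from $v_k$.

By (A.3), $\chi$ is available as a value of any time from $J+3$ on. The following are also values of time $J+3$:

$$\chi g_i=\sum_jc_j\,(q_jg_i),\qquad\chi v_k=\sum_j(v_kc_j)\,q_j,\qquad\nu_i=\sum_jc_j\,\frac{Q_{ij}}{g_i}.$$

Note that $\nu^Tg=\chi$.

**Evaluating the circuit.** Use $(\chi v,\chi g)$ as the inputs of $\Phi_r$. Represent a gate $\Psi$ in layer $k$ by the value

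$$\sum_j\big(c_j\Psi(y)\big)\,q_j=\chi\Psi(y)$$

of time $J+3+k$, where $y$ lists the values that represent its arguments. This gives outputs $(\tilde p,\tilde v)$ as values of time at most $\tau-3$.

**Lines that write the result.** The symmetric matrix

$$H=\chi^2(\tilde p\nu^T+\nu\tilde p^T)-(\tilde p^T\chi g)\,\nu\nu^T$$

satisfies $Hg=\chi^3\tilde p$. Let $b$ range over the $2n^2$ vectors $e_i\pm e_j$, indexed by $(i,j,\pm)$. Build the lines

$$m_b=\pm\tfrac14H_{ij}\,\chi,\qquad m_{ki}=\tilde v_k\nu_i\,\chi,$$

taking the last factor $\chi$ as a value of time $\tau-2$. They vanish before time $\tau-1$. At that time $\sum_bm_bbb^T=\chi H$, so

$$\sum_bm_b(b^Tg)\,b=\chi^4\tilde p,\qquad\sum_im_{ki}\,g_i=\chi^2\tilde v_k.\tag{A.4}$$

**Lines that end the round.** Let $[\chi]_l$ be the line obtained by multiplying $\sigma$ by $\chi$ as a value of time $l$. Let $b_{ij}$ be the probe for $Q_{ij}/g_i^2$ at time $\tau-2$, and put

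$$h_i=[\chi]_{\tau-3}-[\chi]_{\tau-2}-\sum_j\langle\sigma',c_j\rangle_{b_{ij}}.$$

This is the only use of $\sigma'$. Define $\nu_i'=\sum_jc_jQ_{ij}/g_i^2$.

When the weights are held fixed, every line is a linear form in the inputs. At time $\tau-1$, the first two terms of $h_i$ both equal $\chi\sigma$, and (A.2) evaluates the third. Thus

$$h_i(\tau-2)=\chi\sigma,\qquad h_i(\tau-1)=-(\sigma+\sigma')\,\nu_i',\qquad\sum_i\nu_i'g_i^2=\chi.\tag{A.5}$$

**Accuracy and size.** Within distance one of a $B$-regular run, each gate has Lipschitz constant $2^{\mathrm{poly}(S,B)}$. Induction over the gates gives a number $\Lambda=2^{\mathrm{poly}(S,B)}\ge2$, independent of $K$, with the following property. If $\|v-v_r\|+\|g-g_r\|\le\varepsilon$ and $\Lambda(\varepsilon+2^{-K})\le2^{-B-2}$, then

$$\|\chi^4\tilde p-p_r\|+\|\chi^2\tilde v-v_{r+1}\|\le\Lambda(\varepsilon+2^{-K}).\tag{A.6}$$

Fix a polynomial $K$ that satisfies Lemma A.3 and $(2\Lambda)^R2^{-K}\le2^{-B-2}$. Each cascade then has polynomial bit length. Let $N$ bound its number of units.

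Under the hypothesis of (A.6), all values are moderate. So are all lines and probes, by their explicit formulas, and hence all weights, by (A.1).

## B. Proof of Theorem 1

### B.1. The Graph Model

Let $\xi$ be a negative power of $4$ and $M$ an integer, both chosen below. Round $r$ has two *chains*, each made of $M$ edges in series with initial weight $1$. Their edges are denoted by $\gamma$ and $\gamma'$, and their products by $\Gamma_r$ and $\Gamma_r'$. Define nodes

$$\pi_0=1,\qquad\sigma_r=\Gamma_r\pi_r,\qquad\sigma_r'=\Gamma_r'\pi_r,\qquad\pi_{r+1}=\pi_r-\sigma_r'.$$

Round $r$ also contains the cascade of Section A.3, whose inputs are $\sigma_r$, $\sigma_r'$ and memory nodes $\mathsf v_{r,k}$. Finally, it contains edges $w_i,z_b,z_{ki}$ with initial weight zero. Suppressing the index $r$ on edges and lines, set

$$\mathsf v_{r+1,k}=\sum_iz_{ki}\,(\sigma_{r+1}+\xi^{-3}m_{ki}),$$

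$$\begin{aligned}F=x_0+\sum_{r<R}\Big[&\sum_{s}\xi^{s+1}\theta_sa_sb_s+\xi\sum_iw_ih_ie_i\\&+\sum_bz_b(\pi_{r+1}+\xi^{-3}m_b)\,b+\xi^2\sum_{k,i}z_{ki}(\sigma_{r+1}+\xi^{-3}m_{ki})\,e_i\Big].\end{aligned}\tag{B.1}$$

The units of each round are numbered from $s=1$. The last round has no edges $z_{ki}$. The rates are as follows, and all other edges have rate zero.

| Edge | $\theta_s$ | $w_i,\gamma,\gamma'$ | $z_b$ | $z_{ki}$ |
|---|---|---|---|---|
| Rate | $\xi^{-s-1}$ | $\xi^{-1}$ | $\xi^3$ | $\xi$ |

To see that (B.1) is a graph model, give each trainable edge its own tail and head, and form linear combinations with edges of rate zero. Only the nonconstant probes need comment. If $b_{s'}$ contains a term $c\,\theta_se_i$ from a left unit $s$, connect the head of $s'$ to the tail of $s$ with weight $c\,\xi^{s'-s}$. The head of a left unit leads only to an output node. These connections therefore create no cycles and no additional terms.

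### B.2. Auxiliary Lemmas

The factors $\xi^{-3}$ require some edges to remain exactly zero until their turn. *Local time* $t$ in round $r$ means time $r\tau+t$.

**Lemma B.1.** *For every $f$, the edges of round $r$ keep their initial weights up to local time $0$. Moreover, $w_i=0$ up to local time $\tau-2$, and $z_b=z_{ki}=0$ and $\gamma'=1$ up to local time $\tau-1$.*

*Proof.* Assign *delays* to the edges of round $r$ as follows.

- A pulse gadget of time $l$ has delay $l$.
- In the construction of its probe, units from (i) have delay $0$ and units from (ii) have delay $1$. Units from (iii) or (iv), applied to type $(\mu,k)$, have delay $\min\{k,l-1\}$.
- The edges $w_i$ have delay $\tau-2$. The edges $z$ and $\gamma'$ have delay $\tau-1$.

Consider a path from the source to an output that avoids the node $\pi_{r+1}$ and contains an edge of round $r$ with delay $\omega\ge1$. We claim that it contains another edge $\theta$, $w$ or $z$ of that round with delay at least $\omega-1$. There are five cases.

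- A unit from (ii) is entered through a unit from (i).
- A left unit is entered through the gadget that produced its line, or through the gadget that uses it as a probe.
- A gadget from (iv) is exited through the preceding or the following left unit.
- A pulse gadget of time $l$ is exited through a left unit of delay $l-1$, a pulse gadget of time at least $l$, or an edge $w$ or $z$.
- An edge $w$ is entered through a pulse gadget of time at least $\tau-3$. An edge $z$ is entered, and the chain $\gamma'$ is exited, through a pulse gadget of time $\tau-2$.

We now show by induction that at local time $t\le\tau$, every edge of delay at least $t$, and every edge of a later round, has its initial weight. The case $t=0$ follows from the preceding round.

Suppose this holds at some $t<\tau$. Then $\pi_{r+1}=0$ and $\mathsf v_{r+1}=0$. All nodes of later rounds vanish, so their edges do not move.

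Take an edge of round $r$ with delay at least $t+1$. By the claim, paths avoiding $\pi_{r+1}$ contribute nothing to its derivative. For an edge $z$, the remaining paths contribute a multiple of $\pi_{r+1}=0$. For an edge $\gamma'$, each remaining path continues through a zero edge. No such path contains an edge $\theta$ or $w$ of round $r$. Hence the edge does not move. □

Let $F_r$ be obtained from $F$ by setting both chain products of every round before $r$ to zero. In $F_r$, all lines of those rounds vanish and $\pi_0=\dots=\pi_r=1$. Thus

$$F_r=\hat x+\xi^2\sigma_r\sum_{k,i}z_{ki}e_i+(\text{terms of rounds}\ge r),\qquad\mathsf v_{r,k}=\sigma_r\hat v_k.\tag{B.2}$$

Here $\hat x=x_0+\sum z_bb$, summed over all earlier rounds. The edges $z_{ki}$ belong to round $r-1$, and $\hat v_k=\sum_iz_{ki}$. In particular, $F_R=\hat x$.

Let $\Omega_r$ be the set of weights for which:

- chain edges of rounds before $r$ lie in $[-\frac12,\frac12]$;
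- all other chain edges lie within $1/M$ of $1$;
- all remaining weights are at most $\xi^{-N-4}$ in absolute value.

The edges of rate zero satisfy the last bound once $1/\xi$ exceeds a moderate number.

**Lemma B.2.** *There is a choice $M=\mathrm{poly}\cdot\log(1/\xi)$ such that $F-F_r$ and each of its first partial derivatives have norm at most $\xi^{N+10}$ on $\Omega_r$.*

*Proof.* Count each chain as one edge. The resulting number $N'$ of edges is polynomial and independent of $M$ and $\xi$. The difference $F-F_r$ is a sum over at most $2^{N'}$ paths, each containing a chain of a round before $r$. Such a chain and its partial derivatives are at most $2^{1-M}$ in absolute value. Every other chain and its partial derivatives are at most $e$. The required norms are therefore at most $(2\xi^{-N-4})^{N'}2^{1-M}$. □

### B.3. Proof of Part 1

Below, $O(\cdot)$ hides a moderate factor independent of $\xi$, $M$ and $f$. By taking $\log(1/\xi)$ to be a large enough polynomial, we can make every term $O(M\xi)$ smaller than any prescribed inverse moderate number.

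We proceed by induction on $r<R'$. At the start of round $r$, assume that the weights lie in $\Omega_r$ and that

$$\varepsilon_r:=\|\hat x-x_r\|+\|\hat v-v_r\|\le\big((2\Lambda)^r-1\big)2^{-K}.\tag{B.3}$$

This holds for $r=0$. Put $g=-\nabla f(\hat x)$. By **A1** and the choice of $K$, Lemma A.3 and (A.6) apply to $(\hat v,g)$.

All rates are at most $\xi^{-N-1}$. By Lemma B.2, using the derivatives of $F_r$ in place of those of $F$ changes each update by $O(\xi^9)$.

**Updates at local times $0,\dots,\tau-2$.** By Lemma B.1, the current edges $w,z$ vanish, $\gamma'=1$, and later rounds contribute nothing. As long as the current cascade weights are within distance one of their ideal values, (B.1) and (B.2) give the following estimates.

- The earlier edges $z$ move by $O(\xi)$. The output stays within $O(\xi)$ of the initial $\hat x$, so the negative gradient is $g+O(\xi)$.
- The derivative of $F_r$ with respect to $\sigma_r$ is $O(\xi^2)$. Each $\gamma$ therefore moves by $O(\xi)$, and $\sigma_r=1+O(M\xi)$.
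- The weight $\theta_s$ appears only in its own term and in terms with larger index. Hence $\partial F_r/\partial\theta_s=\xi^{s+1}(a_sb_s+O(\xi))$.

The cascade weights thus follow (A.1), with inputs $(1,1,\hat v)$, up to an error $O(M\xi)$ per step.

The map in (A.1) has polynomial degree and coefficients of moderate absolute sum. Its Lipschitz constant near the ideal trajectory is therefore moderate, and so is the $\tau$-th power of that constant. By induction on time, the cascade weights stay within $O(M\xi)$ of their ideal values up to local time $\tau-1$. By (A.5), at that time

$$w_i=\chi g_i+O(M\xi).$$

**The update at local time $\tau-1$.** The current edges $z$ are still zero, so the negative gradient is still $g+O(\xi)$. The cascade weights of the next round also vanish. Hence the new weights are

$$z_b=m_b\,b^Tg+O(M\xi),\qquad z_{ki}=m_{ki}\,g_i+O(M\xi),\tag{B.4}$$

where $m_b,m_{ki}$ have their ideal values.

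By (A.5), the derivative of $F_r$ with respect to either $\sigma_r$ or $\sigma_r'$ is $-\xi\big(\sum_iw_i\nu_i'e_i+O(M\xi)\big)$. Every edge of both chains therefore becomes

$$1-\chi\sum_i\nu_i'g_i^2+O(M\xi)=1-\chi^2+O(M\xi)\in[-\tfrac14,\tfrac14].$$

The derivatives with respect to $\theta_s$ and $w_i$ are $O(\xi)$, so these weights become $O(\xi^{-N})$.

**Completing the induction.** The new weights lie in $\Omega_{r+1}$. In later steps, the edges $z$ of this round move by $O(\xi)$ per step, and its other edges move by $O(\xi^9)$. Over at most $R\tau$ steps, they therefore remain within the bounds that define these sets.

Equations (A.4), (A.6) and (B.4) give

$$\varepsilon_{r+1}\le\varepsilon_r+\Lambda(\varepsilon_r+2^{-K})+O(M\xi).$$

Making the last term at most $2^{-K}$ proves (B.3) for $r+1$. Since $F=\hat x+O(\xi)$ throughout,

$$\|F(t)-x_{\lfloor t/\tau\rfloor}\|\le2^{-B-1},\qquad0\le t\le R'\tau.$$

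**Passing to a network.** Now fix $\xi$ and $M$. The graph model has polynomial bit length, and its trajectory up to time $R'\tau$ is moderate in normalized coordinates. Within distance one of that trajectory, the gradient descent map has a moderate Lipschitz constant $\Lambda'\ge2$. This follows from **A1** and the bounds on the degree and coefficients of $F$.

Apply Lemma 1 with an accuracy parameter $P'$. The update of the resulting network differs from that of the graph model by a moderate multiple of $2^{-P'}$. Over $R\tau$ steps, these differences grow by at most $(\Lambda')^{R\tau+1}$, which is moderate and independent of $P'$. A large enough polynomial $P'$ therefore makes the accumulated error smaller than any prescribed inverse moderate number. In particular, $\|W(t)-F(t)\|\le2^{-B-1}$.

The change of coordinates (2) and its inverse have moderate coefficients. For a larger polynomial $P$, the weights are thus bounded by $2^P$, and perturbations of size $2^{-P}$ are absorbed by the same estimate. □

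### B.4. Proof of Part 2

In normalized coordinates, $F_R=x_0+\mathcal A\vartheta$, where $\mathcal A$ involves only the edges $z_b$. Since $\sum_bbb^T=4nI$,

$$\mathcal A\mathcal A^T=\beta I,\qquad\beta=4nR\xi^3\le1.$$

Let $\Omega$ be the convex set on which the graph weights lie in $\Omega_R$ and every other normalized coordinate is at most $1$ in absolute value. By Lemmas 1 and B.2, for $P'$ large enough, the Jacobian of $W$ on $\Omega$ is within $\delta=\xi^{N/2+8}$ of $\mathcal A$. For a step with both endpoints in $\Omega$, it follows that

$$\|W(t+1)-W(t)+\beta\nabla f(W(t))\|\le3\delta\,\|\nabla f(W(t))\|.$$

Under **A1** and **A3**, the map $x\mapsto x-\beta\nabla f(x)$ is a contraction with factor $1-\beta/\kappa$. We may assume $\xi\le2^{-B}\le1/\kappa$, so $3\delta\le\beta/(2\kappa)$. Hence

$$\|W(t+1)-W^*\|\le\Big(1-\frac\beta{2\kappa}\Big)\|W(t)-W^*\|.\tag{B.5}$$

Suppose the iterates remain in $\Omega$ from time $R\tau$ to time $t$. Since $\|W(R\tau)-W^*\|\le2$, the gradient norms over this interval sum to at most $4\kappa/\beta\le\xi^{-4}$. Up to time $t+1$, each $z_b$ therefore moves by at most $3/\xi$. Every other graph weight, and every remaining normalized coordinate, moves by at most $\xi^{-(N+1)/2}\delta\xi^{-4}\le\xi^3$.

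At time $R\tau$, the chain edges are at most $\frac14+O(\xi)$ in absolute value, the other trainable graph weights are $O(\xi^{-N})$, and the remaining coordinates are at most $\frac12$. Thus the iterate at time $t+1$ also lies in $\Omega$. By induction, (B.5) holds for all $t\ge R\tau$. □

## C. Proof of Theorem 2

We may assume that $\epsilon$ and $\kappa$ are powers of two.

### C.1. The Ellipsoid Method as a Program

We use a version of the ellipsoid method with enough slack to avoid division and square roots. Fix a rational $\epsilon_0\in(0,1]$ and rational offsets $\delta_r\in\mathbb R^n$ with $\|\delta_r\|\le\epsilon_0/2$. Put

$$\alpha=\frac1{16n},\qquad R=\lfloor128n^2\log(4/\epsilon_0)\rfloor+1,\qquad G=R/\epsilon_0.$$

Starting from $c_0=0$ and $A_0=2I$, query $x_r=c_r+\delta_r$ and update

$$c_{r+1}=c_r+\alpha A_ru_r,\qquad A_{r+1}=(1+2\alpha^2)\,A_r(I-\alpha u_ru_r^T).$$

Here $u_r$ is obtained from $A_r^Tg_r/G^2$ by $\lceil7\log_{11/8}G\rceil$ Newton–Schulz steps $u\leftarrow u(3-\|u\|^2)/2$. On the unit ball, such a step preserves the direction and sends the norm into $[\|u\|,1]$. While the norm is at most $\frac12$, it grows by a factor of at least $11/8$.

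By induction, $\|u_r\|\le1$ and $\|A_r\|\le2e^{2\alpha^2R}\le9/\epsilon_0$. Consequently $\|A_r\|$, $\|x_r-W^*\|$ and $\|g_r\|$ are all at most $G$. The program has depth $d=O(\log G)$, and all its gates are bounded by $G^{O(1)}$.

**Lemma C.1.** *Under **A1** and **A2**, some $r<R$ satisfies $f(x_r)-f^*\le\epsilon_0^2/2$.*

*Proof.* Suppose not. Convexity then gives $\|g_r\|\ge\epsilon_0^2/(2G)$ for all $r<R$.

We claim that the ellipsoid $\{c_r+A_ry:\|y\|\le1\}$ contains every $x$ with $\|x-W^*\|\le\epsilon_0/2$. This holds for $r=0$. Suppose it holds for $r$, and write $x=c_r+A_ry$. Since

$$f(x+\delta_r)\le f^*+\epsilon_0^2/2<f(x_r),$$

convexity gives $g_r^T(x-c_r)\ge0$, and hence $u_r^Ty\ge0$. The new coordinate vector of $x$ is

$$(1+2\alpha^2)^{-1}(I-\alpha u_ru_r^T)^{-1}(y-\alpha u_r).$$

Apart from the scalar factor, only the component $s\in[0,1]$ of $y$ along $u_r$ changes. It becomes $(s-\alpha\|u_r\|)/(1-\alpha\|u_r\|^2)$, which lies in $[-2\alpha,s]$. The new squared norm is thus at most $(1+4\alpha^2)/(1+2\alpha^2)^2\le1$, proving the claim.

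It follows that $\sigma_{\min}(A_r)\ge\epsilon_0/2$. Therefore $\|A_r^Tg_r\|/G^2\ge G^{-7}$, and so $\|u_r\|\ge\frac12$. Each round multiplies $\det A_r$ by at most

$$\exp(2n\alpha^2-\alpha/4)=e^{-1/(128n)}.$$

We obtain $(\epsilon_0/2)^n\le2^ne^{-R/(128n)}$, contradicting the choice of $R$. □

### C.2. Proof of the Three Parts

**Part 1.** Take $\epsilon_0=\epsilon$ and $\delta_r=0$. Let $R'$ be the first index given by Lemma C.1. Before it, $\|g_r\|\ge\epsilon^2/(2G)$. The run is therefore $B$-regular up to $R'$ for some $B=O(\log(n/\epsilon))$, independent of $f$, with $2^{-B}\le\epsilon$.

Apply Theorem 1 with $J=B$. The network has polynomial size, and $R\tau=O(n^2\log^2(n/\epsilon))$. By **A1**, $\|g_{R'}\|\le\epsilon$, and so

$$\mathcal L(R'\tau)-f^*\le\epsilon^2/2+\epsilon\,2^{-B}+2^{-2B-1}\le2\epsilon^2\le\epsilon.$$

**Part 2.** Let $Z$ be the least power of two with $Z\ge R/\epsilon$. Take $\delta_r=\frac{\epsilon_0k_r}{2Z}e_1$, where the $k_r$ are independent and uniform on $\{1,\dots,Z\}$. They are sampled once, before the network is built.

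The center $c_r$ depends only on earlier offsets, and at most one choice of $k_r$ gives $\|x_r-W^*\|<\epsilon_0/(4Z)$. By **A3** and a union bound, with probability at least $1-\epsilon$,

$$\|g_r\|\ge\frac{\epsilon_0}{4Z\kappa}\qquad\text{for all }r<R.\tag{C.1}$$

To select a good final point, add a memory vector with $\bar x_0=0$ and

$$\bar x_{r+1}=(1-\omega_r)\bar x_r+\omega_rx_r,\qquad\omega_r=\big(1-\|g_r\|^2/G^2\big)^{2^k},$$

where $G^2/\epsilon_0\le2^k\le2G^2/\epsilon_0$. Repeated squaring computes $\omega_r$ in $O(\log G)$ layers. In every round,

$$\omega_r\|x_r-W^*\|\le\kappa\|g_r\|\,e^{-\|g_r\|^2/\epsilon_0}\le\kappa\sqrt{\epsilon_0}.$$

In the round given by Lemma C.1, we have $\|g_r\|\le\epsilon_0$ and hence $1-\omega_r\le2\epsilon_0$. Therefore

$$\|\bar x_R-W^*\|\le\prod_{r<R}(1-\omega_r)+R\kappa\sqrt{\epsilon_0}\le2\epsilon_0+R\kappa\sqrt{\epsilon_0}.$$

This is at most $\epsilon/2$ for $\epsilon_0=(\epsilon/(n\kappa))^C$ with a large absolute constant $C$.

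Let the last round move to $x_R=\bar x_R$. On the event (C.1), the run is $B$-regular up to $R$ for some $B=O(\log(n\kappa/\epsilon))$ with $2^B\ge2\kappa/\epsilon$. Both parts of Theorem 1, applied with $J=B$, now give the claim.

**Part 3.** Use the center of gravity method (Levin, 1965; Newman, 1965). Let $E_0$ be the ball of radius $2$ about the origin. Let $x_r$ be the centroid of $E_r$, and put

$$E_{r+1}=E_r\cap\{x:g_r^T(x-x_r)\ge0\}.$$

By the theorem of Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains a fraction between $1/e$ and $1-1/e$ of its volume. In particular, all $E_r$ have positive volume. By induction, their indicator functions depend continuously in $L^1$ on the nonzero gradients, and so their centroids do too.

While $f(x_r)-f^*>\epsilon/2$, we have $\epsilon/6\le\|g_r\|\le3$, and $E_{r+1}$ contains the ball of radius $\sqrt\epsilon$ about $W^*$. Comparing volumes shows that this can last for only $O(n\log(1/\epsilon))$ rounds. At the first index $R'$ where it fails, $\|g_{R'}\|\le1$. Corollary 1 with $\delta=\epsilon/6$ then gives

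$$\mathcal L(8R')-f^*\le\epsilon/2+\delta+\delta^2/2\le\epsilon.\qquad\square$$
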